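\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\renewcommand\>{\rangle}
\newcommand\<{\langle}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\KK{\mathbb{K}}
\newcommand\Sp{\mathbb{S}}
\newcommand\MM{\mathcal{M}}
\newcommand\TT{\mathcal{T}}
\newcommand\bmu{{\bar\mu}}
\newcommand\bx{{\bar x}}
\newcommand\Smu{S_\bmu\MM}
\newcommand\Tmu{T_\bmu\MM}
\newcommand\ve{\varepsilon}
\DeclareMathOperator\CAT{CAT}
\DeclareMathOperator\tr{tr}

\begin{document}

\title[Gaussian tangent fields of finite rank]
{A classification of the singularities whose Gaussian tangent fields have finite rank}
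\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On locally compact geodesically complete spaces with curvature bounded
above, the singularities whose Gaussian tangent fields are always
finite-dimensional are classified. Their unit tangent spheres are
assembled, by joins and disjoint unions, from points, finite spherical
buildings, and projective spaces over the real numbers, complex
numbers, quaternions, and octonions. The same list describes the cones
on which Fr\'echet means are functions of finitely many ordinary
averages. No stratification or symmetry is assumed.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

\noindent
In Euclidean space, the central limit theorem (CLT) concerns one
Gaussian vector. The reason is bilinearity:
\begin{equation}\label{eq:bilinear}
  \frac1n\sum_{i=1}^n \<X_i,V\> = \Bigl\<\frac1n\sum_{i=1}^n X_i,\,V\Bigr\>,
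\end{equation}
so a single average records how a sample pulls in all directions~$V$.
The same is true on a manifold, after the sample is lifted to the
tangent space at its population Fr\'echet mean~$\bmu$. At a singular
point of a $\CAT(\kappa)$ space~$\MM$, the tangent cone has an angular
pairing but no addition, and only the left side of~\eqref{eq:bilinear}
makes sense. Mattingly, Miller, and Tran \cite{MMTa} treat it as a
random function on the unit tangent sphere~$\Smu$. For stratified
spaces they prove that
$$
  G_n(V) = \frac1{\sqrt n}\sum_{i=1}^n\bigl(\<X_i,V\> - \EE\<X_i,V\>\bigr),
  \qquad X_i = \log_\bmu x_i,
$$
converges to a Gaussian tangent field~$G$; see also \cite{LTH}. The
CLT thereby moves from a finite-dimensional space to a space of
functions. This paper determines exactly when that move is necessary.

To see that it sometimes is not, place the legs of a spider along the
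positive coordinate axes of~$\RR^k$. Its angular pairing is
\begin{equation}\label{eq:spider}
  \<U,V\> = 2\sum_j U_jV_j - \Bigl(\sum_j U_j\Bigr)\Bigl(\sum_j V_j\Bigr).
\end{equation}
For $k\geq3$ this form is indefinite, but it is bilinear,
so~\eqref{eq:bilinear} survives. The Fr\'echet mean is a function of
$k$ averages, and $G$ is a Gaussian vector in~$\RR^k$. The folded
averages that govern the sticky CLT on open books \cite{HHL} are of
this kind. For general stratified spaces, the sequel \cite{MMTb}
represents $G$ by a finitely supported random mass, but only along a
certain subcone of directions. It also proposes a program of reading
the geometry of singularities from the asymptotics of sampling. A basic
question for that program is which singularities have a
finite-dimensional limiting field.

The answer is Theorem~\ref{t:main}. Assume that geodesics in~$\MM$
extend and that the measure puts mass near every direction. Then $G$ is
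finite-dimensional if and only if $\Smu$ is assembled, by joins and
disjoint unions, from points, finite Tits buildings, and the projective
spaces $\mathbb{RP}^n$, $\mathbb{CP}^n$, $\mathbb{HP}^n$,
$\mathbb{OP}^2$. Both families generalize the spider, whose unit sphere
is a building of dimension~$0$ and whose pairing~\eqref{eq:spider} is
the diagonal part of a form on Hermitian matrices. At every other
singularity, $G$ almost surely has no representation by a finitely
supported mass, and no finite list of averages determines Fr\'echet
means on the tangent cone. This is the case for phylogenetic trees with
five or more leaves (Corollary~\ref{c:trees}). Only finitely many
singularities occur in each rank, and the classification is stable
under approximation (Corollary~\ref{c:finite}).

The proof starts from linear algebra. Finite rank forces every geodesic
in~$\Smu$ that passes an antipode of its starting point to turn back
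toward that point. This property transports the singularities of~$\Smu$
between antipodes, and a theorem of Lytchak \cite{Lyt} then produces a
join or a building (Theorem~\ref{t:rigidity}). When $\Smu$ has no
singular points, finite rank turns the eikonal equations for its
distance functions into an overdetermined elliptic system. That makes
$\Smu$ a smooth manifold, to which known cases of the Blaschke
conjecture apply.

The closest earlier results are geometric. Ballmann and Brin \cite{BB}
classify the two-dimensional geodesically complete spherical polyhedra
with diameter and injectivity radius~$\pi$. Charney and Lytchak
\cite{CL} characterize buildings among piecewise spherical complexes,
and a similar turning back of geodesics appears in their Lemma~3.4.
Further metric characterizations of buildings are in \cite{Lyt,BL},
while projective spaces are characterized among smooth manifolds in
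\cite{SSW}. Embeddings of metric spaces into indefinite inner product
spaces are studied in \cite{KMS}. What is new here is that a single
probabilistic condition, with no polyhedral or smooth structure given,
yields both families and nothing else.

\numberwithin{equation}{section}

\section{Prerequisites}\label{s:prereqs}

\noindent
All $\CAT(\kappa)$ spaces are complete; the general reference is
\cite{BH}. Spaces of directions carry the angle metric~$\angle$, with
values in~$[0,\pi]$. More generally, write $\angle$ for the metric of
any $\CAT(1)$ space~$S$ of diameter at most~$\pi$. Its Euclidean
cone~$C(S)$ is $\CAT(0)$, with \emph{angular pairing}
$\<sx,ty\> = st\cos\angle(x,y)$ and squared distance
$|U|^2+|V|^2-2\<U,V\>$. A \emph{geodesic} is an isometric embedding of
an interval. In~$S$, local geodesics of length at most~$\pi$ are
geodesics, and two geodesics meeting at angle~$\pi$ form a local
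geodesic. The cone over a geodesic is a flat sector.

\begin{defn}\label{d:link}
A \emph{link} is a compact $\CAT(1)$ space~$S$ of diameter at
most~$\pi$, with more than one point, in which every geodesic of
positive length extends to a local geodesic defined on~$\RR$. Its cone
is then geodesically complete. Points at distance~$\pi$ are
\emph{antipodes}. A subset is \emph{symmetric} if it contains all
antipodes of its points, and \emph{convex} if it contains the geodesic
between any two of its points at distance less than~$\pi$.
\end{defn}

\begin{defn}\label{d:join}
The \emph{join} $A*B$ is defined by $C(A*B)=C(A)\times C(B)$. Its
subsets $A$ and~$B$ are \emph{factors}, one of which may be empty. The
\emph{disjoint union} $A\sqcup B$ places all points of~$A$ at
distance~$\pi$ from all points of~$B$.
\end{defn}

A nonempty factor of a link is a link, and it is closed, convex, and
symmetric. A geodesic with a nondegenerate segment in a factor stays in
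that factor. The unit sphere $\Sp^{k-1}\subset\RR^k$ is the join of $k$
copies of the two-point link~$\Sp^0$. The join $\Sp^0*A$ is the
\emph{suspension} of~$A$, with the points of~$\Sp^0$ as \emph{poles}.

The remaining statements in this section are quoted from the
literature.

\begin{lemma}[{\cite[Sections 1 and 3--5]{LN}}]\label{l:LN}
Let $x$ be a nonisolated point of a locally compact geodesically
complete $\CAT(\kappa)$ space~$X$.
\begin{enumerate}
\item The space of directions $S_xX$ is a link, and each of its points
is the direction of a geodesic.
\item As $t\to0$, the rescalings $(t^{-1}X,x)$ converge to
$T_xX=C(S_xX)$ by way of the maps $t^{-1}\log_x$.
\item Every link~$S$ has a bi-Lipschitz embedding into a Euclidean
space. Its topological dimension is finite and exceeds that of each of
its spaces of directions.
\end{enumerate}
\end{lemma}

\begin{lemma}[{Lunes \cite[Lemma~2.5]{BB}, \cite{Lyt}}]\label{l:lune}
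For antipodes $x,\bx$ in a link~$S$, let $L(x,\bx)\subseteq S_xS$ be
the set of initial directions of geodesics from $x$ to~$\bx$. Then
$L(x,\bx)$ is closed and convex. If it is nonempty, these geodesics are
the meridians of an isometrically embedded suspension
$\{x,\bx\}*L(x,\bx)$. In particular, each of them is determined by its
initial direction.
\end{lemma}

\begin{prop}[{\cite[Main Theorem]{Lyt}}]\label{p:lytchak}
A finite-dimensional geodesically complete $\CAT(1)$ space with a
nonempty proper closed symmetric subset is a nontrivial join or a
spherical building.
\end{prop}

\begin{prop}\label{p:blaschke}
Let $S$ be a compact connected smooth Riemannian manifold with
sectional curvature at most~$1$ whose injectivity radius and diameter
both equal~$\pi$. Then $S$ is a unit sphere or one of $\mathbb{RP}^n$,
$\mathbb{CP}^n$, $\mathbb{HP}^n$, $\mathbb{OP}^2$ with its symmetric
metric.
\end{prop}
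\begin{proof}
The simply connected case is due to Rovenskii and Toponogov; see
\cite[Proposition~2.1]{SSW}. Otherwise $S$ is a circle or its universal
cover is a two-sheeted wiedersehen manifold, which is round by theorems
of Green, Berger, Kazdan, Weinstein, and Yang
\cite[Appendices D and~E]{Bes}, \cite{Yang}.
\end{proof}

\section{Rank of random tangent fields}\label{s:rank}

\noindent
Fix a connected locally compact geodesically complete $\CAT(\kappa)$
space~$\MM$ with more than one point. Let $\mu$ be a probability
measure on~$\MM$ with finite second moment that is \emph{localized}
\cite{MMTa}: its Fr\'echet function
$F_\mu=\frac12\int d(\cdot,x)^2\mu(dx)$ has a unique minimizer~$\bmu$
and is convex near~$\bmu$, and $X=\log_\bmu x$ is defined for
$\mu$-almost every~$x$.

\begin{defn}\label{d:field}
The \emph{Gaussian tangent field} of~$\mu$ is the centered Gaussian
process~$G$ on~$\Smu$ with the same covariance as $V\mapsto\<X,V\>$.
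Its \emph{rank} is the dimension of the span of the random
variables~$G(V)$. The measure $\mu$ \emph{surrounds its mean} if, for
every nonempty open $O\subseteq\Smu$, the vector $X$ is nonzero with
direction in~$O$ with positive probability.
\end{defn}

\begin{remark}
A measure surrounds its mean if its support contains a neighborhood
of~$\bmu$. Every $p\in\MM$ is the mean of a localized measure that
surrounds it: take
$\sum_{j\geq1}2^{-j-1}(\delta_{\gamma_j(r)}+\delta_{\gamma_j(-r)})$
with $r$ small, where the geodesics $\gamma_j$ through
$p=\gamma_j(0)$ have dense directions.
\end{remark}

\begin{defn}\label{d:rank}
For a $\CAT(1)$ space~$S$ of diameter at most~$\pi$ and $U\in C(S)$,
let $\iota U$ be the function $\<U,\cdot\>$ on~$S$. Let $E$ be the span
of these functions. The \emph{rank} of~$S$ is $\dim E$. The symmetric
bilinear form~$q$ on~$E$ is defined by $q(\iota U,\iota V)=\<U,V\>$.
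\end{defn}

The form is well defined and nondegenerate because $q(f,\iota z)=f(z)$
for $f\in E$ and $z\in S$. The rank of~$S$ is the supremum of the ranks
of its Gram matrices, so it does not increase on passing to a subset.
It is finite exactly when $C(S)$ maps to a finite-dimensional vector
space in such a way that the angular pairing extends bilinearly. The
supremum norm on~$E$ satisfies
\begin{equation}\label{eq:norm}
  1-\cos\angle(x,y)\leq\|\iota x-\iota y\|\leq\angle(x,y)
  \quad\text{for }x,y\in S.
\end{equation}

\begin{defn}\label{d:model}
A \emph{model link} is a link obtained by finitely many joins and
disjoint unions from
\begin{itemize}
\item single points,
\item spherical buildings with finitely many chambers, and
\item the spaces $\mathbb{RP}^n$, $\mathbb{CP}^n$, $\mathbb{HP}^n$,
$\mathbb{OP}^2$, with symmetric metrics of diameter~$\pi$.
\end{itemize}
Buildings carry their $\CAT(1)$ metrics \cite[Section~3]{KL}, and unit
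spheres count as buildings.
\end{defn}

\begin{prop}\label{p:models}
Model links have finite rank.
\end{prop}
\begin{proof}
In a building, any point~$x$ and any chamber lie in a common apartment,
which is a unit sphere. So $\iota x$ is linear on each chamber, and
there are finitely many chambers. The points of $\KK\mathbb{P}^n$ are
the primitive idempotents among Hermitian matrices over~$\KK$
\cite{Tai}, and $\tr(x\circ y)=\cos^2\bigl(\angle(x,y)/2\bigr)$ for the
Jordan product~$\circ$. Hence
\begin{equation}\label{eq:jordan}
  \<U,V\>=2\tr(U\circ V)-\tr U\tr V
\end{equation}
on the cone, which is bilinear. The pairing of a join is the sum of the
pairings of its factors. On a disjoint union, the kernel $1+\<x,y\>$ is
block diagonal. Thus both operations preserve finiteness of rank.
\end{proof}

\begin{example}
On the cone over $\KK\mathbb{P}^n$, let $\bar X$ be the matrix average
of a measure, with largest eigenvalue~$\lambda$ and a corresponding
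primitive idempotent~$e$. Maximizing the mean of~\eqref{eq:jordan} over
unit vectors shows that the Fr\'echet mean is
$\max(2\lambda-\tr\bar X,\,0)\,e$. It is the apex exactly when no
eigenvalue exceeds the sum of the others. Diagonal matrices recover the
spider.
\end{example}

\begin{prop}\label{p:gaussian}
Suppose $\mu$ surrounds its mean, and let $N$ be the rank of~$\Smu$.
\begin{enumerate}
\item If $N<\infty$, then $G$ has rank $N$ or~$N-1$, and it has a
version $\sum_{j=1}^N\xi_j\<U_j,\cdot\>$ with fixed $U_j\in\Smu$ and
jointly Gaussian~$\xi_j$.
\item If $N=\infty$, then $G$ has infinite rank, and almost surely it
is not a finite linear combination of functions $\<U,\cdot\>$.
\end{enumerate}
\end{prop}
\begin{proof}
Extend each $f\in E$ homogeneously to~$\Tmu$. If $f(X)=0$ almost
surely, then $f$ vanishes on a dense subset of~$\Smu$, so $f=0$. Thus
$f\mapsto f(X)$ embeds $E$ in~$L^2(\mu)$, taking $\iota V$
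to~$\<X,V\>$. The span of the $G(V)$ is isomorphic to the image of~$E$
modulo constants, which proves both claims about rank. If $N<\infty$,
the centered Gaussian vector in~$E$ with the covariance of~$\iota X$ is
a version of~$G$; expand it in a basis $\iota U_1,\dots,\iota U_N$.

Let $N=\infty$ and fix~$k$. By Lemma~\ref{l:LN}, the space
$(\RR\times\Smu)^k$ has finite Hausdorff dimension~$D$. Choose $m>D$
directions~$V_i$ such that $(G(V_1),\dots,G(V_m))$ has a density. The
vectors $\bigl(\sum_{j=1}^kc_j\<U_j,V_i\>\bigr)_{i\leq m}$ form a
locally Lipschitz image of $(\RR\times\Smu)^k$, which is Lebesgue null
in~$\RR^m$. So $G$ is almost surely not a combination of $k$ terms.
\end{proof}

\begin{defn}\label{d:averages}
Fr\'echet means on a $\CAT(0)$ space~$\mathcal H$ are \emph{determined
by $N$ averages} if there is a map $\phi\colon\mathcal H\to\RR^N$ such
that any two finitely supported probability measures with the same
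integral of~$\phi$ have the same Fr\'echet mean. No regularity is asked
of~$\phi$ or of the way the mean depends on its integral.
\end{defn}

\begin{prop}\label{p:averages}
If Fr\'echet means on~$\mathcal H$ are determined by $N$ averages, then
every $S_p\mathcal H$ has rank at most~$N$. Conversely, if $S$ has
rank~$N$, then Fr\'echet means on $C(S)$ are determined by $N$
averages.
\end{prop}
\begin{proof}
For the converse, $F_\nu(U)=\frac12|U|^2-q\bigl(\int\iota\,d\nu,\iota
U\bigr)+\text{constant}$ on~$C(S)$, so take $\phi=\iota$.

For the first claim, fix~$p$. Given a finitely supported
measure~$\rho$, set
$$
  m_\rho(U)=\int\<\log_px,U\>\,\rho(dx)
  \quad\text{and}\quad
  H_\rho(U)=\tfrac12|U|^2-m_\rho(U)
$$
for $U\in T_p\mathcal H$. The function $-m_\rho$ is Lipschitz and
convex, being a positive combination of Busemann functions. So $H_\rho$
is strongly convex, with a unique minimizer~$B(\rho)$. Minimizing along
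the ray through it gives $|B(\rho)|^2=m_\rho(B(\rho))$.

Let $b_s$ be the Fr\'echet mean of $\rho+s^{-1}\delta_p$. Convexity
of~$F_\rho$ and the first variation formula give, for every $U$ tangent
to a geodesic,
$$
  sH_\rho(s^{-1}\log_pb_s)
  \leq\frac{d(p,b_s)^2}{2s}+F_\rho(b_s)-F_\rho(p)
  \leq sH_\rho(U)+o(s),
$$
where the second inequality compares $b_s$ with $\exp_p(sU)$. Such $U$
are dense, so $s^{-1}\log_pb_s\to B(\rho)$ as $s\to0$.

Now let $\nu$ and $\nu'$ be finitely supported probability measures
with the same integral of~$\phi$. Adding one measure to both and
normalizing preserves this equality. Therefore
$B(\nu+t\delta_y)=B(\nu'+t\delta_y)$ for all $y\in\mathcal H$ and
$t>0$. Call this vector~$B_t$. The two formulas for $|B_t|^2$ give
$m_\nu(B_t)=m_{\nu'}(B_t)$. Since $B_t/t$ minimizes
$\frac12d(U,\log_py)^2-t^{-1}m_\nu(U)$, it tends to $\log_py$ as
$t\to\infty$. By homogeneity and density, $m_\nu=m_{\nu'}$.

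Consequently, on finitely supported signed measures~$\sigma$ of total
mass~$0$, the linear map $\sigma\mapsto m_\sigma$ factors through
$\int\phi\,d\sigma\in\RR^N$. Its image contains
$\iota\log_px=m_{\delta_x-\delta_p}$ for all~$x$. Being
finite-dimensional, the image is closed and so contains~$E$.
\end{proof}

\section{Rigidity of returning links}\label{s:rigidity}

\noindent
This section isolates a geometric consequence of finite rank and shows
that it forces singular links to be joins or buildings
(Theorem~\ref{t:rigidity} in \S\ref{b:returning}). Lemmas on joins
(\S\ref{b:joins}) precede the proof (\S\ref{b:transport}). Write $S_x$
for $S_xS$.

\subsection{A rigidity theorem}\label{b:returning}

\begin{defn}\label{d:returning}
A link~$S$ is \emph{returning} if every local geodesic
$\gamma\colon[0,\pi+\delta]\to S$ with $\delta>0$ satisfies
$$
  \angle\bigl(\gamma(0),\gamma(\pi+\ve)\bigr)=\pi-\ve
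  \quad\text{for all sufficiently small }\ve>0.
$$
It is \emph{regular} if every~$S_x$ is a unit sphere.
\end{defn}

\begin{theorem}\label{t:rigidity}
A connected returning link that is not regular is a nontrivial join or
a spherical building.
\end{theorem}

The relevance of this theorem comes from the following.

\begin{prop}\label{p:return}
Every link of finite rank is returning.
\end{prop}
\begin{proof}
Assume $\delta<\pi$. For $t\in[\pi,\pi+\delta]$ define a function
on~$[0,\delta]$ by
$$
  g_t(s)=\<\gamma(s),\gamma(t)\>-\cos(t-s).
$$
The $g_t$ span a finite-dimensional space. Hence the nested subspaces
$E_\ve=\operatorname{span}\{g_t\mid\pi\leq t\leq\pi+\ve\}$ are all
equal for $\ve$ in some interval~$(0,\ve_0]$. Local geodesics of length
at most~$\pi$ are geodesics, so $g_t(s)=0$ when $t-s\leq\pi$. Every
function in~$E_\ve$ therefore vanishes on~$[\ve,\delta]$. It follows
that every function in~$E_{\ve_0}$ vanishes on~$(0,\delta]$, and by
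continuity at~$0$. Thus
$\<\gamma(0),\gamma(\pi+\ve)\>=\cos(\pi-\ve)$ for $\ve\leq\ve_0$.
\end{proof}

\subsection{Joins and prime factors}\label{b:joins}

The first lemma is Lytchak's splitting criterion \cite{Lyt}; a proof is
included for convenience. The second is a simple case of the rigidity
of affine maps; compare \cite{BMS}.

\begin{lemma}\label{l:split}
A nonempty closed convex symmetric subset~$A$ of a link~$S$ is a
factor.
\end{lemma}
\begin{proof}
Let $A^\perp$ consist of the points at distance $\pi/2$ from every
point of~$A$. Given $a\in A$ and $z\in S$, extending a geodesic from
$a$ through~$z$ gives an antipode $\bar a\in A$ with
$\angle(z,\bar a)=\pi-\angle(z,a)$. (If $z=a$ take any antipode, and if
$\angle(z,a)=\pi$ take~$z$.) So $\theta=\angle(z,A)$ is at
most~$\pi/2$, with equality exactly when $z\in A^\perp$.

Suppose $0<\theta<\pi/2$, and let $\sigma$ be a geodesic of
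length~$\pi$ from a nearest point of~$A$ through~$z$. The distance
to~$C(A)$ is a convex function on~$C(S)$, equal to
$\sin\angle(\cdot,A)$ on~$S$. On the flat half-plane over~$\sigma$, it
agrees with the linear function $r\sigma(t)\mapsto r\sin t$ in the
sector $0\leq t\leq\theta$. By convexity it dominates that function on
the whole half-plane, so $\sigma(\pi/2)\in A^\perp$. Thus either $A=S$
or every point lies on a geodesic from $A$ to~$A^\perp$. In the latter
case $S=A*A^\perp$ by \cite[Lemma~II.9.25]{BH}.
\end{proof}

A link is \emph{irreducible} if it is not a nontrivial join, and
\emph{prime} if in addition it is not~$\Sp^0$. Proper factors have
smaller dimension, so every link can be written as
\begin{equation}\label{eq:factor}
  \Sp^{k-1}*Y_1*\dots*Y_m
  \quad\text{with $k,m\geq0$ and all $Y_i$ prime.}
\end{equation}

\begin{lemma}\label{l:dilation}
Let $W$ be an irreducible link. Each component~$f_i$ of an
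apex-preserving isometric embedding of $C(W)$ into a finite product of
$\CAT(0)$ cones multiplies all distances by a constant.
\end{lemma}
\begin{proof}
The map $f_i$ takes geodesics to constant-speed geodesics. So it is
homogeneous, and $h=|f_i|^2$ takes equal values at antipodes in~$W$.
Along a constant-speed geodesic in a cone, the squared norm is a
quadratic polynomial whose leading coefficient is the squared speed. By
homogeneity, $h$ is a quadratic form on each flat sector of angle less
than~$\pi$. Along a geodesic of length less than~$\pi$ in~$W$, it
therefore has the form $\alpha+\beta\cos(2t-t_0)$.

Let $A\subseteq W$ be the set where $h|_W$ is maximal. It is closed and
symmetric. Given two points of~$A$ at distance in~$(0,\pi)$, extend the
geodesic between them slightly past both ends. On it $h$ has two
interior maxima less than $\pi$ apart, so $h$ is constant there. Hence
$A$ is convex, and $A=W$ by Lemma~\ref{l:split}. Thus
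$h=c^2|\cdot|^2$ on~$C(W)$, and comparing leading coefficients shows
that $f_i$ multiplies all speeds by~$c$.
\end{proof}

\begin{lemma}\label{l:prime}
\leavevmode
\begin{enumerate}
\item A prime link that embeds isometrically in
$\Sp^{k-1}*S_1*\dots*S_m$ embeds isometrically in some~$S_i$.
\item If $Y$ is a prime factor of a link $L*L'$, then $Y\subseteq L$ or
$Y\subseteq L'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(1), one of the constants in Lemma~\ref{l:dilation} is nonzero, and
that component rescales to an isometric embedding. Its target is
not~$\RR^k$, because a geodesically complete convex cone in~$\RR^k$ is
a linear subspace, and no unit sphere is prime.

For~(2), suppose both components $f,f'$ of the inclusion
$C(Y)\to C(L)\times C(L')$ are nonzero. Then both are injective. Some
$w\in Y$ has two distinct antipodes $w_1,w_2$; otherwise a pair of
antipodes would be a factor of~$Y$ by Lemma~\ref{l:split}. The point
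$(fw_1,f'w_2)$ is an antipode of~$w$ in $L*L'$, so it lies in the
symmetric set~$Y$. Injectivity gives $w_1=w_2$, a contradiction.
\end{proof}

\subsection{Transport of singularities: proof of Theorem~\ref{t:rigidity}}
\label{b:transport}

Fix a connected returning link~$S$.

\begin{lemma}\label{l:basic}
\leavevmode
\begin{enumerate}
\item Any two points of~$S$ are joined by a geodesic.
\item For antipodes $x,\bx$, the set $L(x,\bx)$ is a factor of~$S_x$.
\item Two geodesics from~$x$ with the same direction coincide near~$x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Shortest paths exist because $S$ is compact, connected, and locally
geodesic. They are local geodesics, and Definition~\ref{d:returning}
would shorten any that had length greater than~$\pi$. This proves~(1).

Let $v\in L(x,\bx)$, and let $\sigma$ be any geodesic from~$x$ whose
direction~$w$ is antipodal to~$v$. The geodesic from $\bx$ to~$x$
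determined by~$v$, followed by~$\sigma$, is a local geodesic. Hence
$\angle(\bx,\sigma(\ve))=\pi-\ve$ for small~$\ve$. So an initial
segment of~$\sigma$ continues to a geodesic from $x$ to~$\bx$, and
$w\in L(x,\bx)$. Thus $L(x,\bx)$ is symmetric, and (2) follows from
Lemmas~\ref{l:lune} and~\ref{l:split}.

Given $w\in S_x$, choose an antipode~$v$ and a geodesic of length~$\pi$
in direction~$v$, ending at~$\bx$. By the previous paragraph, every
geodesic in direction~$w$ initially follows a geodesic from $x$
to~$\bx$. There is only one of those in direction~$w$, by
Lemma~\ref{l:lune}.
\end{proof}

A direction is \emph{orthogonal} to a factor if it lies in the
complementary factor. Its antipodes are then orthogonal to that factor
as well.

\begin{lemma}\label{l:transport}
Let $\gamma$ be a geodesic from~$x$ with direction~$v$, and let $Y$ be
a prime factor of~$S_x$.
\begin{enumerate}
\item If $v$ is not orthogonal to~$Y$ and $\gamma$ ends at an
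antipode~$\bx$, then $Y\subseteq L(x,\bx)$. In particular, $S$ contains
a suspension $\{x,\bx\}*Y$.
\item If $v$ is orthogonal to~$Y$, then $Y$ embeds isometrically in
$S_{\gamma(t)}$ for all small $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In~(1), the factor $L(x,\bx)$ contains~$v$, so its complement cannot
contain~$Y$. Apply Lemma~\ref{l:prime}(2).

For~(2), pick $w\in Y$ and let $u$ be the midpoint of $v$ and~$w$. Let
$\bx$ be the endpoint of a geodesic of length~$\pi$ in direction~$u$.
By~(1), the factor $L(x,\bx)$ contains~$Y$. So it contains the segment
from $w$ to~$u$, hence the continuation of that segment to~$v$, and
hence $\{v\}*Y$. Thus $S$ contains $\{x,\bx\}*\{v\}*Y$. The meridian
$\{x,\bx\}*\{v\}$ agrees with~$\gamma$ near~$x$, by
Lemma~\ref{l:basic}(3). At its interior points the join has space of
directions $\Sp^0*Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rigidity}]
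Since $S$ is not regular, some $S_x$ has a prime factor. Among all
prime factors of all~$S_x$, choose one, $W$, of largest dimension. Set
$$
  Z=\{x\in S\mid W\text{ embeds isometrically in }S_x\}.
$$
This set is nonempty. By Proposition~\ref{p:lytchak}, it suffices to
show that it is closed, proper, and symmetric.

Call a prime factor \emph{large} if $W$ embeds isometrically in it. If
$x\in Z$, then $S_x$ has a large factor by Lemma~\ref{l:prime}(1).
Lemma~\ref{l:transport}(1), applied to a direction in that factor,
shows that $x$ is a pole of an isometric copy of $\Sp^0*W$ in~$S$.
Conversely, such poles lie in~$Z$. Isometric embeddings of $\Sp^0*W$
into the compact space~$S$ form a compact family, so $Z$ is closed.

\begin{claim*}
Let $\gamma$ be a geodesic from~$x$ with direction~$v$, and factor
$S_x$ as in~\eqref{eq:factor}. If $\gamma(t)\in Z$ for all small $t>0$,
then $v$ is orthogonal to some large~$Y_i$.
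\end{claim*}

Take copies of $\Sp^0*W$ with a pole at~$\gamma(t)$, and rescale
by~$t^{-1}$. By Lemma~\ref{l:LN}(2), a subsequence converges as $t\to0$
to an isometric embedding $C(W)\to T_xS$ taking the apex to~$v$. So $W$
embeds in the space of directions of $T_xS$ at~$v$. Let $v_i$ be the
component of~$v$ in~$C(Y_i)$. That space of directions is the join of a
unit sphere, the $Y_i$ with $v_i=0$, and the spaces $S_{v_i/|v_i|}Y_i$
with $v_i\neq0$. The spaces of the last kind have dimension less than
$\dim Y_i\leq\dim W$, so $W$ embeds in none of them.
Lemma~\ref{l:prime}(1) now proves the Claim.

At any point there is a direction orthogonal to none of the~$Y_i$. By
the Claim, a geodesic in that direction does not stay in~$Z$. So $Z$ is
proper.

Finally, let $x\in Z$ have antipode~$\bx$. Choose a geodesic~$\gamma$
from $x$ to~$\bx$ and a large factor~$Y$ of~$S_x$. If the direction
of~$\gamma$ is not orthogonal to~$Y$, then $\bx\in Z$ by
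Lemma~\ref{l:transport}(1). Otherwise, let $[0,\tau]$ be the largest
initial interval that $\gamma$ maps into the closed set~$Z$. Then
$\tau>0$ by Lemma~\ref{l:transport}(2). Suppose $\tau<\pi$. The Claim,
applied to~$\gamma$ run backward from~$\gamma(\tau)$, gives a large
factor of $S_{\gamma(\tau)}$ orthogonal to the backward direction. The
forward direction is antipodal to the backward one, so it is orthogonal
to the same factor. By Lemma~\ref{l:transport}(2), $\gamma$ stays
in~$Z$ beyond~$\tau$, a contradiction. Hence $\tau=\pi$ and
$\bx\in Z$.
\end{proof}

\section{Classification of tangent fields of finite rank}\label{s:main}

\noindent
The proofs of the following theorem and its corollaries occupy
Section~\ref{s:proof}.

\begin{theorem}[Finite-rank classification]\label{t:main}
Fix a connected locally compact geodesically complete $\CAT(\kappa)$
space~$\MM$ with more than one point. Let $\mu$ be a localized measure
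on~$\MM$ with finite second moment that surrounds its mean~$\bmu$. The
following are equivalent.
\begin{enumerate}
\item The Gaussian tangent field $G$ of~$\mu$ has finite rank.
\item Some version of~$G$ is, with positive probability, a finite
linear combination of functions $\<U,\cdot\>$ with $U\in\Tmu$.
\item Fr\'echet means on $\Tmu$ are determined by finitely many
averages.
\item The unit tangent sphere $\Smu$ has finite rank.
\item The unit tangent sphere $\Smu$ is a model link: it is obtained
from points, finite spherical buildings, and projective spaces of
diameter~$\pi$ by finitely many joins and disjoint unions.
\end{enumerate}
When these hold, the rank~$N$ of~$\Smu$ is the least number of averages
in~{\rm(3)}, and $G$ has rank $N$ or~$N-1$.
\end{theorem}

\begin{cor}\label{c:finite}
For each~$N$ there are finitely many links of rank at most~$N$, up to
isometry. Moreover, for each $\delta>0$ there is $\ve>0$ such that any
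link whose angular pairing is uniformly within~$\ve$ of a kernel of
rank at most~$N$ lies within Gromov--Hausdorff distance~$\delta$ of one
of them.
\end{cor}

\begin{cor}\label{c:trees}
Let $\TT_d$ be the space of unrooted phylogenetic trees with $d\geq4$
leaves \cite{BHV}. If $\mu$ has finite second moment and surrounds its
mean, then $G$ has finite rank if and only if every vertex of the
tree~$\bmu$ has degree at most~$4$. For $d\geq5$, Fr\'echet means
on~$\TT_d$ are not determined by finitely many averages.
\end{cor}

\begin{remark}
Neither geodesic completeness nor the surrounding hypothesis can be
dropped. A finitely supported measure always has a field of finite
rank. Without geodesic completeness, every closed convex subset of a
model link has finite rank. So does a small ball in a round sphere of
integer radius~$k$, because $\cos k\theta$ is a polynomial
in~$\cos\theta$.
\end{remark}

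\begin{remark}
By Proposition~\ref{p:averages} and Theorem~\ref{t:main}, if Fr\'echet
means on a locally compact geodesically complete $\CAT(0)$ space are
determined by finitely many averages, then all of its spaces of
directions are model links. For cones this condition is also
sufficient. The global classification of such spaces beyond cones is
not addressed here.
\end{remark}

\section{Proof of the classification}\label{s:proof}

\noindent
Theorem~\ref{t:rigidity} leaves the regular links to be identified.
Regularity is only a pointwise condition on tangent cones, so the main
task is to produce a smooth structure.

\subsection{Smoothness of regular links}\label{b:smooth}

Throughout this subsection, $S$ is a connected regular link of finite
rank, and $E$, $q$, $\iota$ are as in Definition~\ref{d:rank}. Each
$T_xS$ is a Euclidean vector space. By Proposition~\ref{p:return},
Lemma~\ref{l:basic} applies to~$S$. By~\eqref{eq:norm}, $\iota$ is a
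Lipschitz homeomorphism from $S$ onto its image.

For $x,z\in S$, let $\ell_xz\in T_xS$ be the vector of length
$\sin\angle(x,z)$ pointing toward~$z$. It is~$0$ when $z$ equals~$x$ or
is an antipode of~$x$. If $\gamma$ leaves $x$ in direction~$v$, the
right derivative of $\<z,\gamma(t)\>$ at~$0$ is $\<v,\ell_xz\>$. This
is the first variation formula \cite[Corollary~II.3.6]{BH} when
$0<\angle(x,z)<\pi$; in the other two cases the increment is $O(t^2)$.
Since $E$ is finite-dimensional, $\iota\circ\gamma$ has a right
derivative $D_xv\in E$, and
$$
  q(D_xv,\iota z)=\<v,\ell_xz\>.
$$
This formula extends $D_x$ to a linear map $T_xS\to E$. Letting $z$
leave $x$ along a geodesic in direction~$w$ and differentiating gives
$q(D_xv,D_xw)=\<v,w\>$. So $q$ is positive definite on
$\Pi_x=D_x(T_xS)$. The $q$-orthogonal projection~$P_x$ onto~$\Pi_x$
satisfies $P_x\iota z=D_x\ell_xz$, whence
\begin{equation}\label{eq:P}
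  q(P_x\iota z,\iota z')=\<\ell_xz,\ell_xz'\>.
\end{equation}
The case $z'=z$ is the eikonal equation
\begin{equation}\label{eq:eikonal}
  q(P_x\iota z,\iota z)+q(\iota x,\iota z)^2=1
  \quad\text{for all }x,z\in S.
\end{equation}

\begin{lemma}\label{l:C1}
The image $\iota S$ is a $C^1$ submanifold of~$E$, with tangent
space~$\Pi_x$ at~$\iota x$.
\end{lemma}
\begin{proof}
First, $P_x$ is continuous in~$x$. The vectors $\iota z$ span~$E$, so
it suffices to show that~\eqref{eq:P} is continuous in~$x$. This is
clear where $\ell_xz$ or $\ell_xz'$ vanishes. Elsewhere, the angle
$\angle_x(z,z')$ is upper semicontinuous
\cite[Proposition~II.3.3]{BH}. Given $x_j\to x$, extend the geodesic
from $z$ through~$x_j$ by a fixed small length to a point~$y_j$. Pass
to a subsequence with $y_j\to y$, so that $x$ lies on the geodesic from
$z$ to~$y$. All spaces of directions are round, so
$$
  \liminf_j\angle_{x_j}(z,z')
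  =\pi-\limsup_j\angle_{x_j}(y_j,z')
  \geq\pi-\angle_x(y,z')=\angle_x(z,z').
$$
Thus $P_x$ is continuous, and $n=\dim\Pi_x=\tr P_x$ is constant.

For distinct $y,y'$ near~$x$, put $e=(\iota y'-\iota y)/\angle(y,y')$.
This is the average of the derivative of $\iota\circ\gamma$ along the
geodesic~$\gamma$ from $y$ to~$y'$. That derivative has norm at
most~$1$ and lies in~$\Pi_{\gamma(t)}$. In addition,
\begin{equation}\label{eq:chord}
  q(\iota y'-\iota y,\iota y'-\iota y)=2-2\cos\angle(y,y').
\end{equation}
Therefore
\begin{equation}\label{eq:secant}
  e-P_xe\to0\quad\text{and}\quad q(P_xe,P_xe)\to1
  \quad\text{as }y,y'\to x.
\end{equation}
So $p=P_x\circ\iota$ is bi-Lipschitz on a small closed ball~$B$
about~$x$, with $p(x)=0$. Shrink $B$ so that $P_x$ maps $\Pi_y$
onto~$\Pi_x$ for all $y\in B$. If $a\in\Pi_x$ is small, the Euclidean
distance from $p(y)$ to~$a$ attains its minimum over~$B$ at an interior
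point. The directional derivatives of~$p$ at that point fill~$\Pi_x$,
so the minimum is~$0$.

Near~$\iota x$, then, $\iota S$ is the graph of a map~$u$ from an open
subset of~$\Pi_x$ to the $q$-orthogonal complement~$\Pi_x^\perp$.
Applying~\eqref{eq:secant} at~$y$ shows that $u$ is differentiable
at~$p(y)$, and that its derivative has graph~$\Pi_y$. This varies
continuously.
\end{proof}

\begin{lemma}\label{l:dense}
If $\xi$ is a nonzero linear functional on~$\Pi_x$, then the set of
$z\in S$ with $\xi(P_x\iota z)\neq0$ is dense.
\end{lemma}
\begin{proof}
Geodesics in~$S$ do not branch. Indeed, two geodesics that agree up to
some point have the same forward direction there, because the backward
direction has only one antipode. They then agree further by
Lemma~\ref{l:basic}(3). So each $v\in S_x$ is the direction of a unique
geodesic~$\gamma_v$ of length~$\pi$. By uniqueness and compactness,
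$(v,t)\mapsto\gamma_v(t)$ is continuous on $S_x\times[0,\pi]$, and it
is surjective by Lemma~\ref{l:basic}(1). Finally,
$\xi(P_x\iota\gamma_v(t))=\xi(D_xv)\sin t$ is nonzero on a dense subset
of $S_x\times[0,\pi]$.
\end{proof}

\begin{lemma}\label{l:smooth}
The submanifold $\iota S$ is smooth.
\end{lemma}
\begin{proof}
Fix $x$, and keep the $C^1$ map~$u$ from the proof of
Lemma~\ref{l:C1}, so $Du(0)=0$. For a small linear map
$A\colon\Pi_x\to\Pi_x^\perp$, let $P(A)$ be the $q$-orthogonal
projection onto its graph. This is a smooth function of~$A$, with
$$
  q(P(A)\iota z,\iota z)
  =q(P_x\iota z,\iota z)+2q(AP_x\iota z,\iota z)+O(\|A\|^2).
$$
By~\eqref{eq:eikonal}, $u$ solves $\Phi_z(a,u(a),Du(a))=0$ for every
$z\in S$, where
$$
  \Phi_z(a,b,A)=q(P(A)\iota z,\iota z)+q(a+b,\iota z)^2-1.
$$
Let $\Lambda_z$ be the derivative of~$\Phi_z$ with respect to~$A$ at
$A=0$. On a map $\xi\otimes f$ of rank one, where $f\in\Pi_x^\perp$,
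$$
  \Lambda_z(\xi\otimes f)=2\,\xi(P_x\iota z)\,f(z).
$$
If this vanished for all~$z$, then the continuous function~$f$ would
vanish on a dense set by Lemma~\ref{l:dense}, which is impossible.
Choose finitely many points~$z_i$ whose functionals $\Lambda_{z_i}$
span all of the~$\Lambda_z$, and set $\Phi=(\Phi_{z_i})_i$ and
$\Lambda=(\Lambda_{z_i})_i$. Then $\Lambda(\xi\otimes f)\neq0$ whenever
$\xi$ and~$f$ are nonzero. That is, the first-order system
$\Phi(a,u,Du)=0$ is overdetermined elliptic near~$0$.

Standard elliptic theory finishes the proof, as follows. Fix Euclidean
norms and an exponent $r>n$. Since $\Lambda D$ has injective symbol,
the Mikhlin multiplier theorem gives
$\|D\psi\|_{L^r}\leq C\|\Lambda D\psi\|_{L^r}$ for compactly
supported~$\psi$. The difference quotients~$u_h$ of~$u$ are bounded and
satisfy $\Lambda_h(a)Du_h=O(1)$. On a small ball about~$0$, continuity
of~$Du$ makes $\|\Lambda_h(a)-\Lambda\|<1/(2C)$ for all small~$h$.
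Taking $\psi$ to be $u_h$ times a cutoff bounds $Du_h$ in~$L^r$
near~$0$. So $u\in W^{2,r}\subset C^{1,\alpha}$ there, with
$\alpha=1-n/r$. Now $u$ is also a weak solution of
$$
  \operatorname{div}\bigl(\Lambda^{\top}\Phi(a,u,Du)\bigr)=0.
$$
This system satisfies the Legendre--Hadamard condition near~$0$,
because its symbol at~$0$ is $|\Lambda(\xi\otimes f)|^2$. The Schauder
estimates for such systems \cite[Chapter~5]{GM}, applied repeatedly to
difference quotients, show that $u$ is smooth near~$0$.
\end{proof}

\begin{prop}\label{p:regular}
A connected regular link of finite rank is a unit sphere or a
projective space of diameter~$\pi$.
\end{prop}
\begin{proof}
By Lemmas~\ref{l:C1} and~\ref{l:smooth}, the form $q$ restricts to a
smooth Riemannian metric on~$\iota S$. By~\eqref{eq:chord}, the ratio
of its distance to~$\angle$ tends to~$1$ as two points approach each
other. Both are length metrics, the latter by Lemma~\ref{l:basic}(1),
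so they coincide. Being $\CAT(1)$, the manifold has sectional curvature
at most~$1$ and injectivity radius at least~$\pi$. Its diameter is at
most~$\pi$. Apply Proposition~\ref{p:blaschke}.
\end{proof}

\subsection{Conclusion}\label{b:conclusion}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Conditions (1), (2), and~(4) are equivalent by
Proposition~\ref{p:gaussian}. Conditions (3) and~(4) are equivalent by
Proposition~\ref{p:averages}, applied at the apex of~$\Tmu$. These
propositions also give the final sentence of the theorem.
Proposition~\ref{p:models} shows that (5) implies~(4).

It remains to show that every link~$S$ of finite rank is a model link.
Use induction on dimension, treating connected links first in each
dimension. Let $S$ be connected. If $S$ is a nontrivial join, its
factors are links of finite rank and smaller dimension, so they are
model links. If $S$ is regular, Proposition~\ref{p:regular} applies.
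Otherwise $S$ is a spherical building, by Proposition~\ref{p:return}
and Theorem~\ref{t:rigidity}. The centers of its chambers are uniformly
separated, so by compactness there are finitely many chambers.

If $S$ is disconnected, its components lie at distance~$\pi$ from one
another, so there are finitely many of them and $S$ is their disjoint
union. Each is a point or a connected link of finite rank and dimension
at most~$\dim S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
If $S$ has rank at most~$N$, then $\iota S$ lies in the unit ball of a
normed space of dimension at most~$N$. By~\eqref{eq:norm},
$\dim S\leq N$, and the size of an $\eta$-separated subset of~$S$ is
bounded in terms of $N$ and~$\eta$. This bounds the number of
components. By the induction in the previous proof, it suffices to
count the projective spaces and the irreducible buildings of positive
dimension that can occur. The dimension bound handles the former. The
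latter can be taken thick \cite[Section~3.7]{KL}, and finite thick
irreducible buildings of bounded positive dimension have finitely many
Coxeter types, by the Feit--Higman theorem \cite{FH} in dimension one.
For each type, the separation bound limits the number of chambers.

If the second assertion failed, there would be links~$S_j$, each at
distance at least~$\delta$ from the finite list, whose Gram minors of
size $N+1$ tend uniformly to~$0$. An ultralimit of the~$S_j$ is a
geodesically complete $\CAT(1)$ space \cite[Example~4.3]{LN} of
diameter~$\pi$ and rank at most~$N$. It is compact by the separation
bound. Hence it is on the list, and it is the Gromov--Hausdorff limit
of a subsequence of the~$S_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:trees}]
The tangent cone at a tree is the product of a Euclidean space with one
copy of~$\TT_k$ for each vertex of degree $k\geq4$. The space $\TT_4$
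is a spider, so the rank is finite when all degrees are at most~$4$.
The link of~$\TT_5$ is the Petersen graph with edges of length~$\pi/2$.
Its shortest cycles have length $5\pi/2$, so a local geodesic slightly
longer than~$\pi$ has antipodal endpoints. This link is not returning,
so it has infinite rank. For $k\geq5$, some tangent cone of~$\TT_k$ has
$\TT_5$ as a factor. By Proposition~\ref{p:averages}, Fr\'echet means
on~$\TT_k$ are not determined by finitely many averages, and hence the
link of~$\TT_k$ has infinite rank. Now apply Theorem~\ref{t:main}.
\end{proof}

\end{document}
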